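# The Cost of Prediction Mismatch in Batched Model-Driven Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-driven compression breaks when the encoder and decoder compute slightly different logits. Adler and Tang asked how much extra length is needed to tolerate this, and how to handle mismatch that is random rather than bounded. We study both questions for *one-pass* decoders, which call the model once per token and decode $B$ tokens in each of $T$ rounds. The parties share a random seed and may fail with probability $\eta$. Put $\kappa=\ln(T/\eta)/B$. For independent Gaussian logit errors of variance $\sigma^2$, the minimax loss in nats per token is

$$
\Psi(\sigma,\kappa)=\begin{cases}\sigma^2/2+\sigma\sqrt{2\kappa}, & \kappa\le\sigma^2/2,\\ \sigma^2+\kappa, & \sigma^2/2\le\kappa\le\sigma^2,\\ 2\sigma\sqrt{\kappa}, & \kappa\ge\sigma^2,\end{cases}
$$

up to a factor $1-1/K-o(1)$, where $K$ is the vocabulary size. This holds when $\Psi=o(\ln K)$ and files are long: $T\to\infty$, $\eta\le1/T$, and $\ln K$ and $1/\sigma$ are subpolynomial in $T$. For arbitrary logit errors bounded by $\varepsilon\to0$ and long files drawn from the model, we determine the loss within a factor $2.3$. It equals $(1+o(1))\Psi(\varepsilon,\kappa)$ when $\kappa\le\varepsilon^2/2$. Large batches therefore make the cost of mismatch quadratic, with no additional model calls. For mismatch at most $1$ and long files with $B,K,1/\eta$ polynomial in $T$, we attain our upper bounds up to a constant factor in polynomial time, assuming real arithmetic and random access to the seed.

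## 1 Introduction

### 1.1 Model-Driven Compression in Batches

A predictive model combined with arithmetic coding stores a message $x$ in about $\ln(1/P(x))$ nats, where $P(x)$ is its probability under the model. With large language models this gives very strong compression [Delétang et al., 2024].

Model calls are expensive, so fast systems cut a file into $B$ streams and obtain one prediction for each stream in a single batch [Adams et al., 2026]. The decoder receives $B$ predictions, commits to $B$ tokens, and uses those tokens to obtain the next predictions. Batching is normally chosen for throughput. We show that it also controls the cost of tolerating numerical error.

### 1.2 Prediction Mismatch

Two machines running the same model often produce different logits, and arithmetic coding does not survive the difference. Adler and Tang [2026a] formalized this problem and introduced PMATIC, which uses helper bits to make both sides agree on quantized probabilities. For logit errors at most $\varepsilon$, their analysis gives a loss of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ for each of the $\lceil\log_2K\rceil$ bits of a token. They left open the fundamental limit and the treatment of stochastic mismatch. Later work improves the quantization [Adler and Tang, 2026b], and Hu and Tang [2026] tolerate large errors at a cost of roughly two bits or more per token.

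The problem is related to compression with uncertain priors. The zero-error code of Juba et al. [2011], applied to the whole file, loses about $4\varepsilon$ per token. The positive-error code of Braverman and Juba [2018], applied to each round, loses about $2\varepsilon+\kappa$.

Random binning [Slepian and Wolf, 1973] gives a loss governed by relative entropy, which is quadratic in $\varepsilon$. On a whole file, however, its decoder evaluates the model on exponentially many incorrect contexts. A one-pass decoder receives its side information causally, a restriction studied for memoryless sources by Weissman and El Gamal [2006].

### 1.3 Contributions

We obtain the following results for one-pass codes with a shared seed.

- *A code.* The margin code never makes the two sides agree on a distribution. Its loss is $\Psi$, plus a logarithmic term per file. This holds for every message under independent sub-Gaussian mismatch, and for messages drawn from the model under bounded mismatch (Theorem 1).
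- *Matching limits.* For long files and $\Psi=o(\ln K)$, all three branches of $\Psi$ are optimal under Gaussian mismatch, up to a factor $1-1/K-o(1)$ (Theorem 2). Letting streams advance at different speeds gains at most a further factor $3$ (Theorem 4). For long files and bounded mismatch $\varepsilon\to0$, the optimal loss has order $\varepsilon^2+\varepsilon\min\{1,\sqrt\kappa\}$ (Theorem 3).
- *Polynomial time.* For mismatch at most $1$ and long files drawn from the model, with $B,K,1/\eta$ polynomial in $T$, the upper bounds are attained within a constant factor in polynomial time, in an idealized model of computation (Theorem 5).

For scale, Adler and Tang report that tolerating $\varepsilon=0.02$ raises the compression ratio of Llama 3.1 on enwik8 from $0.078$ to $0.249$, or by about $1.4$ bits per byte. With the same $\varepsilon$ and $T=10^4$, $\eta=10^{-6}$, $B=1024$, the value of $\Psi$ is $0.009$ bits per token.

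This comparison concerns what is possible in principle. PMATIC is fast and never fails within its tolerance. Our codes may fail with probability $\eta$, and even the polynomial-time version is far from practical.

## 2 Problem Statement

Lengths and entropies are in nats, so a string $\mathbf b$ of $j$ bits has length $|\mathbf b|=j\ln2$. We write $\Phi$ for the standard normal distribution function.

The alphabet $\mathcal A$ has size $K\ge2$. A message is $x=(x_1,\dots,x_T)$ with $x_t\in\mathcal A^B$, and has $n=BT$ tokens. Given the earlier rounds, the encoder's model returns logits $u_t\in\mathbb R^{BK}$, one vector for each token of round $t$. Let $P_t$ be the product of the $B$ softmax distributions, and let $P(x)=\prod_tP_t(x_t)$. On the same context the decoder obtains logits $v_t$, which define $Q_t$.

The parties share an unlimited random seed, independent of the message and the mismatch. The encoder sees the message and its own logits. It outputs a string $\mathbf b$ from a set that is prefix-free for each seed.

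**Definition 1.** A decoder is *one-pass* if its output $\hat x_t$ depends only on the seed, $\mathbf b$, and $v_1,\dots,v_t$. It *fails* if $\hat x\ne x$.

Up to its first error the decoder uses correct contexts. We may therefore always take $v_t$ to be evaluated on the correct context.

### 2.1 The Stochastic and Bounded Mismatch Settings

In the *stochastic setting*, $v_t=u_t+\xi_t$. The entries $\xi$ of these errors are independent of one another and of the message, and satisfy $\mathbb Ee^{c\xi}\le e^{c^2\sigma^2/2}$ for all real $c$. The main example is $N(0,\sigma^2)$.

In the *bounded setting*, $v_t$ is an arbitrary fixed function of the context with $\|v_t-u_t\|_\infty\le\varepsilon$. Here we put $\sigma=\varepsilon$.

**Definition 2.** Draw the message $X$ from $P$. The *loss* of a code is the supremum over models of $(\mathbb E|\mathbf b|-H(X))/n$. We write $R_{\rm sto}$ and $R_{\rm bdd}$ for the infimum of the loss over one-pass codes that fail with probability at most $\eta$, for every model and every mismatch allowed in the respective setting.

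Throughout, $\lambda=\ln(T/\eta)$, $\kappa=\lambda/B$ and $\Psi=\Psi(\sigma,\kappa)$. The function $\Psi$ is increasing and concave in $\kappa$, and
$$\max\{\sigma^2/2,\ \sigma\sqrt{2\kappa}\}\le\Psi\le\sigma^2/2+2\sigma\sqrt\kappa.\tag{1}$$

Both settings lead to the same moment bounds.

**Proposition 1.** *Let $p,q$ be the two predictions for one token, and let $D=\ln(q/p)$. In the bounded setting let $X\sim p$. In the stochastic setting let $X$ be any token independent of the errors. Let $X'\sim p$ independently. For $0\le\rho\le1$ and $|\beta|\ge1$,*
$$\mathbb Ee^{-\rho D(X)}\le e^{\rho(1+\rho)\sigma^2/2},\qquad \mathbb Ee^{\beta(D(X')-D(X))}\le e^{\beta^2\sigma^2},\qquad \mathbb Ee^{\beta D(X)}\le e^{\beta^2\sigma^2}.$$

*Proof.* In the bounded setting, $D$ takes values in an interval of length $2\varepsilon$. Hence $\psi(c)=\ln\mathbb Ee^{cD(X)}$ satisfies $\psi''\le\varepsilon^2$. The function $\psi(c)-c(c-1)\varepsilon^2/2$ is then concave and vanishes at $0$ and $1$, so
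$$\psi(c)\le c(c-1)\varepsilon^2/2\qquad\text{for }c\notin(0,1).\tag{2}$$
This is the bounded-range inequality of Cesar and Rogers [2021]. Taking $c=-\rho$ and $c=\pm\beta$ gives the first two claims.

In the stochastic setting, fix $X=x$. Then
$$e^{-\rho D(x)}=e^{-\rho\xi_x}\Big(\sum_yp(y)e^{\xi_y}\Big)^\rho.$$
The first factor decreases in $\xi_x$ and the second increases. By Chebyshev's association inequality and Jensen's inequality, the expectation is at most $e^{\rho^2\sigma^2/2}e^{\rho\sigma^2/2}$. The second claim follows from $D(y)-D(x)=\xi_y-\xi_x$.

In both settings, convexity gives $\sum_yp(y)e^{-\beta D(y)}\ge1$. The second claim with $-\beta$ therefore implies the third. ∎

## 3 The Margin Code

A *race* on a finite set $\mathcal Y$ consists of independent rate-one exponential variables $E_y$, for $y\in\mathcal Y\cup\{*\}$. Given nonnegative weights $a$ on $\mathcal Y$, its *winner* is the $y\in\mathcal Y$ minimizing $E_y/a_y$.

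Shared races are a standard way to couple distributions [Li and Anantharam, 2021; Daliri et al., 2024], and sending the index of a shared trial is standard in channel simulation [Harsha et al., 2010]. Our encoder selects races that the message wins by a margin $\Delta>0$.

### 3.1 The Encoder

Call a race *good for $(a,x)$*, where $a_x>0$, if
$$E_y>e^\Delta\frac{a_y}{a_x}E_x\quad\text{for all }y\in\mathcal Y\setminus\{x\},\qquad\text{and}\qquad E_*>(e^\Delta-1)E_x.$$

For each index $1,2,\dots$, the seed supplies $T$ independent races on $\mathcal A^B$. The encoder finds the first index $M$ whose $t$-th race is good for $(P_t,x_t)$ for every $t$. It sends $M$ using the Elias delta code.

### 3.2 The Decoder

The decoder reads $M$. In round $t$ it outputs the winner of the $t$-th race of index $M$ under the weights $Q_t$.

## 4 Analysis

### 4.1 Correctness

**Lemma 1.** *Let $a,a'$ be weights with $a_x,a'_x>0$, and write $\|a\|=\sum_ya_y$. A race is good for $(a,x)$ with probability $e^{-\Delta}a_x/\|a\|$. Given that it is good, its winner under $a'$ differs from $x$ with probability at most $\min\{1,\Sigma\}$, where*
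$$\Sigma=\frac1{\|a\|}\sum_y\Big(e^{-\Delta}\frac{a_x}{a'_x}a'_y-a_y\Big)_+.$$

*Proof.* For constants $c_y\ge0$, the probability that $E_y>c_yE_x$ for all $y\ne x$ is $1/(1+\sum c_y)$. For goodness, the denominator is $e^\Delta\|a\|/a_x$.

Requiring also that $x$ win under $a'$ replaces $c_y$ by $\max\{c_y,a'_y/a'_x\}$ for $y\in\mathcal Y\setminus\{x\}$. This multiplies the denominator by $1+\Sigma$. The conditional error probability is thus $\Sigma/(1+\Sigma)$. ∎

**Theorem 1.** *For every message $x$, the margin code satisfies*
$$\mathbb E|\mathbf b|\le L+2\ln(1+L)+2,\qquad L=\ln\frac1{P(x)}+T\Delta.$$
*With $\Delta=B\Psi$, it fails with probability at most $\eta$. This holds for every message in the stochastic setting, and for $X\sim P$ in the bounded setting. With $\Delta=2B\varepsilon$, it almost surely decodes every message in the bounded setting.*

*Proof.* By Lemma 1, $M$ is geometric with mean $e^L$. Its code has length at most $\ln M+2\ln(1+\ln M)+2$, and Jensen's inequality gives the length bound.

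Each selected race is distributed as a race conditioned on being good. Fix a round and its context, and let $D=\ln(Q_t/P_t)$. Then
$$\Sigma=\mathbb E_{X'\sim P_t}\big(e^{D(X')-D(x_t)-\Delta}-1\big)_+.$$
For $\beta\ge1$ we have $(z-1)_+\le z^\beta$. In particular $\Sigma\le e^{-D(x_t)-\Delta}$. Also, $\min\{1,\Sigma\}\le\Sigma^\rho$ for $0\le\rho\le1$.

Applying Proposition 1 to the $B$ independent tokens bounds the error probability of the round by each of
$$\exp\big(-\rho\Delta+B\rho(1+\rho)\sigma^2/2\big)\qquad\text{and}\qquad\exp\big(-\beta\Delta+B\beta^2\sigma^2\big).$$
In the three branches of $\Psi$, take $\rho=\sqrt{2\kappa}/\sigma$, $\rho=1$ and $\beta=\sqrt\kappa/\sigma$, respectively. Each choice gives $e^{-B\kappa}=\eta/T$. A union bound over rounds proves the second claim.

Finally, bounded mismatch gives $D(y)-D(x_t)\le2B\varepsilon$ for all $y$. So $\Sigma=0$ when $\Delta=2B\varepsilon$. ∎

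### 4.2 Compression Loss

The *long-file regime* is any sequence of instances with
$$T\to\infty,\qquad\eta\le1/T,\qquad\ln K+1/\sigma\le T^{o(1)}.$$
The batch size may vary arbitrarily.

**Theorem 2.** *In the long-file regime, if $\Psi=o(\ln K)$, then*
$$(1-1/K-o(1))\,\Psi\le R_{\rm sto}\le(1+o(1))\,\Psi.$$
*The lower bound applies even to codes designed only for $N(0,\sigma^2)$ errors.*

Some restriction on $\Psi$ is necessary, since a token can be sent uncompressed in $\ln K$ nats.

**Theorem 3.** *In the long-file regime, if $\varepsilon\to0$, then*
$$(1-o(1))\Big(\frac{\varepsilon^2}2+\varepsilon\tanh\sqrt{2\kappa}\Big)\le R_{\rm bdd}\le(1+o(1))\min\{\Psi(\varepsilon,\kappa),2\varepsilon\}.$$

These two bounds agree asymptotically when $\kappa\le\varepsilon^2/2$. By (1), their ratio is always at most $2/\tanh\sqrt2+o(1)<2.3$.

Both upper bounds follow from Theorem 1, whose logarithmic term contributes $o(\sigma^2)$ per token in this regime. For the lower bounds, we show that a reliable codeword also reveals the message when the side information is considerably worse than $v$. Three lemmas prepare this argument.

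Let $(u_i,X_i,Y_i)$, one triple per token, be i.i.d. and independent of the seed, with $\Pr(x\mid Y_i)>0$ for all $x$. A *guesser* knows the seed, the codeword and every $Y_i$, and has private randomness. It repeatedly chooses an unopened token, guesses it, and then *opens* it by learning $(u_i,X_i)$. It continues until all tokens are open.

**Lemma 2.** *If a guesser is wrong on an expected fraction at most $\pi\in(0,1/2]$ of the tokens, then*
$$\mathbb E|\mathbf b|/n\ge H(X_i\mid Y_i)-\ln\frac1{1-\pi}-\pi\ln\frac K\pi.$$

*Proof.* Fix the seed and run the guesser with a fixed string $b$ in place of the codeword. Let $g_i$ give probability $1-\pi$ to its guess for token $i$, and $\pi/(K-1)$ to every other symbol.

Given everything seen so far, an unopened $X_i$ has law $\Pr(\cdot\mid Y_i)$. Hence
$$F_b=\prod_i\frac{g_i(X_i)}{\Pr(X_i\mid Y_i)}$$
has expectation $1$. For the actual codeword, Kraft's inequality gives
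$$\mathbb E\big[e^{-|\mathbf b|}F_{\mathbf b}\big]\le\sum_be^{-|b|}\,\mathbb EF_b\le1.$$
Average over the seed. Jensen's inequality yields $\mathbb E|\mathbf b|\ge\mathbb E\ln F_{\mathbf b}$, which is at least $n$ times the stated bound. ∎

Write $e_x$ for the indicator vector of a token $x$.

**Lemma 3.** *Let $X$ be uniform on $\mathcal A$, and let $Z_0,Z$ be independent standard Gaussian vectors. For $\tau,d\ge0$, put*
$$u=\gamma e_X+\sqrt\gamma Z_0,\qquad Y=u+\tau Z-de_X,\qquad g=\tau^2/2+d.$$
*The law of $X$ given $u$ is $\operatorname{softmax}(u)$. If $0<g\le\gamma\le\ln K$, then*
$$H(X\mid Y)-H(X\mid u)\ge\Big(1-\frac{e^\gamma}K\Big)\frac g{1+2g/\gamma}.$$

*Proof.* The first claim is Bayes' rule. Let $J(s)=I(X;\sqrt s\,e_X+Z_0)$. The entropy difference is $J(\gamma)-J(\gamma')$, where
$$\gamma'=\frac{(\gamma-d)^2}{\gamma+\tau^2}\le\frac\gamma{1+2g/\gamma}.$$
Here we used $(1-z)^2\le1/(1+2z)$ on $[0,1]$.

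The identity of Guo, Shamai and Verdú [2005] states that $J'(s)$ is half the minimum mean squared error of estimating $e_X$ from $\sqrt s\,e_X+Z_0$. That error is $1-\mathbb Ep_s(X)$, where $p_s$ is the posterior.

Let $L_1,\dots,L_K$ be independent copies of $\exp(\sqrt s\,N(0,1)-s/2)$. A change of measure gives
$$\mathbb Ep_s(X)=\mathbb E\Big[L_1^2\Big/\sum_jL_j\Big].$$
Chebyshev's association inequality, under the measure with density $L_1$, gives $\mathbb E[L_1^2e^{-zL_1}]\le e^s\,\mathbb E[L_1e^{-zL_1}]$. Multiply by $\mathbb E\exp(-z\sum_{j>1}L_j)$ and integrate over $z>0$. This yields
$$\mathbb Ep_s(X)\le e^s\,\mathbb E\Big[L_1\Big/\sum_jL_j\Big]=e^s/K.$$
Integrating $J'$ from $\gamma'$ to $\gamma$ completes the proof. ∎

**Lemma 4.** *Let $k>0$, and suppose that $\mathbb E_{\nu_0}(d\nu_1/d\nu_0)^{1+c}\le e^{c(1+c)A}$ for all $c\ge0$. If an event has $\nu_0$-probability at most $\exp(-(\sqrt A+\sqrt k)^2)$, then it has $\nu_1$-probability at most $e^{-k}$.*

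*Proof.* Hölder's inequality bounds its $\nu_1$-probability by $\exp\big(cA-\frac c{1+c}(\sqrt A+\sqrt k)^2\big)$. Take $c=\sqrt{k/A}$, or let $c\to\infty$ if $A=0$. ∎

Shifting $N(0,\tau^2I)$ by a vector $w$ satisfies the hypothesis with $A=\|w\|_2^2/(2\tau^2)$.

### 4.3 Proofs of the Lower Bounds

Put
$$k=\sqrt{\lambda\ln(2+\ln K+1/\sigma)},\qquad\lambda'=\lambda-3k-2\sqrt{k\lambda},\qquad\kappa'=\lambda'/B.$$
In the long-file regime, $k=o(\lambda)$, so $\kappa'=(1-o(1))\kappa$. Eventually $\eta\le e^{-\lambda/2}\le e^{-k}$. Moreover, $\ln(2+\ln K+1/\sigma)=o(k)$. Thus for $\pi=3e^{-k}$, the two terms subtracted in Lemma 2 total $o(\sigma^2)$.

The three branches of $\Psi$ parallel the sphere-packing, straight-line and expurgated regimes of channel coding. Our proof splits the noise into two parts, in the spirit of the straight-line bound of Shannon, Gallager and Berlekamp [1967].

*Proof of Theorem 2.* Draw each token and its logits independently as in Lemma 3, with $\gamma=\sqrt{\Psi\ln K}$. Given the logits, this is a message drawn from a model that ignores its context. The loss of a code is at least its average loss over these models.

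Since $\Psi=o(\gamma)$ and $e^\gamma/K=1/K+o(1)$, Lemmas 2 and 3 give the following reduction.

> $(\ast)$ Suppose $\sigma^2/2\le g\le\Psi$, where $g=\tau^2/2+d$. If a guesser using $Y=u+\tau Z-de_X$ has error fraction at most $3e^{-k}$, then the loss is at least $(1-1/K-o(1))g$.

*Step 1: most rounds are very reliable.* Our guesser opens the rounds in order. After opening a round, it adds fresh mismatch to its logits and stores the result. These simulated logits have the same joint law with the message, model, seed and codeword as in a real run.

Before round $t$, the guesser therefore knows the simulated decoder's rule $f_t:v_t\mapsto\hat x_t$. Let
$$\mathrm{err}_t=\Pr_\xi[f_t(u_t+\xi)\ne X_t].$$
The first error occurs in round $t$ with probability $\mathbb E[\mathrm{err}_t\mathbf 1\{\text{no earlier error}\}]$, and these probabilities sum to at most $\eta$. Markov's inequality gives
$$\frac1T\sum_t\Pr[\mathrm{err}_t>e^{k-\lambda}]\le\eta+\frac{\eta e^{\lambda-k}}T\le2e^{-k}.\tag{3}$$

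*Step 2: the guessing rule.* Choose nonnegative parameters with $\tau_1^2+\tau_2^2=\sigma^2$ and $\kappa_1+\kappa_2=\kappa'$. Set
$$d_1=\tau_1\sqrt{2\kappa_1},\qquad d_2=2\tau_2\sqrt{\kappa_2},\qquad\delta=\Phi\big(-\sqrt{2B\kappa_2}\big).$$
For $x\in\mathcal A^B$, let $e_x$ be the concatenation of its $B$ indicator vectors. The side information is
$$Y_t=u_t+\tau_1Z-(d_1+d_2)e_{X_t}.$$
Call $x$ *plausible* if
$$\Pr_{Z'}\big[f_t(Y_t+d_2e_x+\tau_2Z')\ne x\big]<\delta,$$
where $Z'$ is standard Gaussian. The guesser chooses a plausible $x$ if one exists.

At most one $x$ is plausible. Indeed, $\|e_x-e_y\|_2\le\sqrt{2B}$, so the Gaussians associated with distinct $x,y$ have centers at distance at most $2\tau_2\sqrt{2B\kappa_2}$. The two error probabilities of any test between them sum to at least $2\delta$. This remains true when $\tau_2=0$, since the two laws then coincide.

*Step 3: the true tokens are plausible.* Suppose $\mathrm{err}_t\le e^{k-\lambda}$. Let $\mathcal E$ be the set of points $y$ with $\Pr_{Z'}[f_t(y+\tau_2Z')\ne X_t]\ge\delta$.

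Since $\ln\lambda=o(k)$, the standard Gaussian tail bound gives $\delta\ge e^{-B\kappa_2-k}$ eventually. The vector $\tau_1Z+\tau_2Z'$ has the law of the mismatch. By Markov's inequality and the definition of $\lambda'$,
$$\Pr_Z[u_t+\tau_1Z\in\mathcal E]\le e^{-(\lambda-B\kappa_2-2k)}\le e^{-(\sqrt{B\kappa_1}+\sqrt k)^2}.$$
Here $Z$ is independent of $(f_t,u_t,X_t)$. Lemma 4 with $A=B\kappa_1$ now gives
$$\Pr_Z[u_t+\tau_1Z-d_1e_{X_t}\in\mathcal E]\le e^{-k}.$$
This is the probability that $X_t$ is not plausible. Together with (3), it bounds the error fraction by $3e^{-k}$.

*Step 4: choosing the parameters.* The guesser satisfies the hypothesis of $(\ast)$ with
$$g=\tau_1^2/2+\tau_1\sqrt{2\kappa_1}+2\tau_2\sqrt{\kappa_2}.$$

- If $\kappa'\le\sigma^2/2$, take $\tau_2=\kappa_2=0$.
- If $\kappa'\ge\sigma^2$, take $\tau_1=\kappa_1=0$.
- Otherwise, take $\tau_1^2=2(\sigma^2-\kappa')$, $\kappa_1=\tau_1^2/2$ and $\kappa_2=\tau_2^2$.

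In each case $g=\Psi(\sigma,\kappa')$. By concavity, this is $(1-o(1))\Psi$. ∎

*Proof of Theorem 3.* Divide the alphabet into two nonempty classes labeled $\pm1$. For each token, draw a uniform sign $\chi$, a uniform token from that class, and a scalar $\theta=\gamma\chi+\sqrt\gamma Z_0$. Give each symbol in class $c$ the logit $c\theta-\ln(\text{size of class }c)$. The softmax of these logits is the posterior given $\theta$.

The decoder's logits replace $\theta$ by $\theta\pm\varepsilon$, with independent uniform signs. This is a mixture of allowed mismatches, so Step 1 above applies and gives (3).

Let $\mu=\sqrt{2\kappa'}$. Give the guesser $Y=\theta+\varepsilon\chi\omega$, where $\omega$ is an independent sign with probabilities proportional to $e^{-\mu\omega}$. It applies $f_t$ to the logits formed from $Y$.

Given the tokens, the signs $\chi\omega$ are tilted versions of uniform signs. Each has a log-likelihood ratio with range $2\mu$. By the argument for (2), Lemma 4 applies with $A=B\mu^2/2=\lambda'$. Since $(\sqrt{\lambda'}+\sqrt k)^2\le\lambda-k$, the error fraction is at most $3e^{-k}$.

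Put $g=\varepsilon^2/2+\varepsilon\tanh\mu$ and $\gamma=\sqrt g$. Appendix A.1 shows that
$$H(\chi\mid Y)-H(\chi\mid\theta)\ge g-O(g^{3/2}).\tag{4}$$
The choice of token within its class adds the same entropy to both terms. Lemma 2 and the concavity of $\tanh\sqrt{2\kappa}$ finish the proof. ∎

### 4.4 Streams That Advance at Different Speeds

If each stream uses only its own context, a decoder could postpone a doubtful token and continue elsewhere. Call a decoder *asynchronous* if it chooses the order adaptively, but sees a stream's next logits only after irrevocably outputting that stream's previous token.

**Theorem 4.** *Under the hypotheses of Theorem 2, consider a code with an asynchronous decoder that fails with probability at most $\eta$ under $N(0,\sigma^2)$ errors. Its loss is at least $(1-1/K-o(1))\Psi/3$.*

*Proof.* Use the models from the proof of Theorem 2. A guesser given $Y=u+\sigma Z$ can simply run the decoder. So $(\ast)$ applies with $g=\sigma^2/2$.

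Next take $Y=u-de_X$, where $d=\sigma\sqrt{2A/B}$ and $\sqrt A=\sqrt{\ln(1/\eta)-k}-\sqrt k$. The *frontier* consists of the first unopened token of each unfinished stream.

At each step, the guesser adds fresh $N(0,\sigma^2)$ noise to $u$ on opened tokens and to $Y$ on the frontier. It runs the decoder from the beginning until the decoder outputs a frontier token, and uses that output as its guess. No logits beyond the frontier are needed.

Except with probability $e^{-k}$, the failure probability given $(u,X,\mathbf b)$ and the seed is at most $\eta e^k$. Each simulated run differs from a real one by a shift of norm at most $d\sqrt B$. By Lemma 4, its guess is then wrong with probability at most $e^{-k}$, whatever the frontier is.

Thus $(\ast)$ also applies with $g=d$ whenever $d\ge\sigma^2/2$. Since $\ln(1/\eta)\ge\lambda/2$, we have $d\ge(1-o(1))\sigma\sqrt\kappa$. Finally, (1) gives $\max\{\sigma^2/2,\sigma\sqrt\kappa\}\ge\Psi/3$. ∎

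## 5 A Polynomial-Time Code

The margin code searches exponentially many indices, and each race has $K^B$ contestants. We now remove both costs. A real arithmetic operation, an evaluation of $\exp$, $\ln$ or $\Phi$, and a lookup in the seed each count as one step.

**Theorem 5.** *Let $\sigma\le1$ and $\Lambda=\ln(nK/\eta)$. In either setting there is a one-pass code that fails with probability at most $\eta$ for $X\sim P$ and has loss*
$$O\Big(\sigma^2+\sigma\sqrt{\Lambda/B}+\Lambda^2n^{-1/11}\Big).$$
*In the bounded setting, $\sqrt{\Lambda/B}$ may be replaced by $\min\{1,\sqrt{\Lambda/B}\}$. Encoding and decoding take $(nK/\eta)^{O(1)}$ steps. All implied constants are absolute.*

In the long-file regime with $B,K,1/\eta$ polynomial in $T$, the loss is $O(\Psi)$. In the bounded setting it is then $O(\min\{\Psi,\varepsilon\})$.

### 5.1 The Construction

The following lemma replaces the search over indices. Its proof, in Appendix A.2, adapts channel simulation by polar codes [Arıkan, 2009; Sriramu et al., 2024; Ozyilkan et al., 2026] to targets whose statistics are unknown to the decoder.

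**Lemma 5.** *Suppose that only the encoder knows distributions $\nu_1,\dots,\nu_N$ on $\{0,1\}^m$. Using the seed and time polynomial in $N$ and $2^m$, it can convey independent samples from them with a prefix-free message of expected length at most*
$$\sum_i\mathrm{KL}(\nu_i\,\|\,\mathrm{uniform})+O\big(mN^{10/11}\ln(2N)\big).$$

To reduce the number of contestants, we merge and thin lists along a binary tree, as in Wagner [2002] and Lindsten et al. [2017]. Here the thinning must depend smoothly on the predictions, so that it barely amplifies their mismatch.

By decreasing $\eta$ by a constant factor, we may assume that $\Lambda$ exceeds a large constant. Let $s$ be the largest power of two not exceeding $\min\{B,\Lambda/\sigma^2\}$. Divide each round into groups of $s$ tokens, padding with deterministic tokens. There are at most $2n/s$ groups, each with its own part of the seed. Put
$$m=\lceil1100\Lambda\rceil,\qquad\Delta=60\sigma\sqrt{s\Lambda}\le60\Lambda.$$
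In the bounded setting with $B<\Lambda$, use $s=1$ and $\Delta=4\varepsilon$ instead.

*Thinning.* For a weight $W>0$, draw $t\sim N(-260\Lambda,500\Lambda)$. Let $j$ be $\lceil\log_2(e^t/W)\rceil$, clipped to $[0,m]$. Let $\nu_W$ be the law of an $m$-bit string whose first $j$ bits are zero and whose other bits are uniform. Its density $\ell_W$ with respect to the uniform law is positive and can be computed from $\Phi$.

This density has two useful properties. With $\zeta=2e^{-10\Lambda}$ and $|\beta|\ge1$,
$$W\ell_W\le W+\zeta,\qquad \mathbb E_{\nu_W}\Big(\frac{\ell_{W'}}{\ell_W}\Big)^\beta\le\exp\Big(\frac{\beta^2\ln^2(W'/W)}{500\Lambda}\Big).\tag{5}$$
The first holds because $\ell_W\le\mathbb E2^j$, and $W2^j\le2e^t$ whenever $j\ge1$. For the second, $\nu_W$ and $\nu_{W'}$ are images under the same channel of Gaussians whose means differ by $\ln(W'/W)$. Apply data processing to the convex function $z^\beta$.

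*Weights and lists.* Fix a group, with product predictions $p$ and $q$. Its dyadic intervals form a binary tree. At each internal node $I$, the seed supplies a uniform random function $\phi_I$ from token strings on $I$ to $\{0,1\}^m$. The codeword supplies a mask $r_I$. Write $\Gamma_I(y)=\phi_I(y)\oplus r_I$.

At a leaf, the weight $W_I^p(y)$ is the predicted probability of $y$. If $I$ has children $I',I''$ and $y=y'y''$, define
$$\overline W=W^p_{I'}(y')\,W^p_{I''}(y''),\qquad W_I^p(y)=\overline W\,\ell_{\overline W}(\Gamma_I(y)).$$
Define $W_I^q$ in the same way. At the root we omit the subscript.

A party's *list* at $I$ consists of the strings whose weights at $I$ and all its descendants are at least $e^{-400\Lambda}$. It is computed from pairs of entries in the children's lists. The party aborts the group if any list has total weight above $e^{10\Lambda}$, so all lists it uses have polynomial size. Let $a$ and $a'$ be the root weights under $p$ and $q$, set to zero outside the respective lists.

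*Encoder.* Let $x$ be the group's tokens. Working upward, draw $r_I$ so that $\Gamma_I(x_I)\sim\nu_{\overline W}$, with $\overline W$ computed for $x_I$ under $p$.

The seed also supplies $2^m$ independent races for the group. Choose uniformly among those that are good for $(a,x)$. If the encoder has aborted, or $a_x=0$, or no race is good, choose uniformly among all of them.

Make and convey these choices by Lemma 5. Treat one tree level at a time across the entire file, followed by the race indices.

*Decoder.* Recover the masks and indices, which requires no model calls. In each round, build each group's lists and output the winner of its race under $a'$.

Both procedures take $e^{O(\Lambda)}$ steps.

### 5.2 Correctness and Compression Loss

Fix a group and its context. Let $\mathbb E_0$ denote expectation over the mismatch and over independent uniform tables $\Gamma_I$.

In the actual code, the entry $\Gamma_I(X_I)$ has density $\ell_{\overline W}$ given the lower levels, while all other entries remain independent and uniform. These densities telescope. The actual joint law $\mathbf P$ of the tokens, tables and mismatch is therefore
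$$\mathbf P(\mathcal E)=\mathbb E_0\sum_xW^p(x)\mathbf 1_{\mathcal E}.$$
Define $\mathbf Q$ in the same way using $W^q$.

Call a string $y$ *typical* if both of its weights are at least $e^{-400\Lambda}$ at every node, and $|\ln(W^q(y)/W^p(y))|\le\Delta/2$.

**Lemma 6.** *Under each of $\mathbf P$ and $\mathbf Q$, the tokens are typical with probability at least $1-e^{-3\Lambda}$.*

*Proof.* We argue under $\mathbf P$. Let $D_I=\ln(W_I^q(X_I)/W_I^p(X_I))$. At a leaf, Proposition 1 gives
$$\mathbb Ee^{\beta D_I}\le e^{4\beta^2\sigma^2}\qquad(|\beta|\ge1).$$
This bound also holds under $\mathbf Q$, because $\mathbb E_qe^{\beta D}=\mathbb E_pe^{(\beta+1)D}$; when $|\beta+1|<1$, use Jensen's inequality. The rest of the argument is symmetric in $p$ and $q$.

Put
$$U_I=8|I|\sigma^2\le8\Lambda,\qquad V_I=\frac{U_I}2+\frac1{250\Lambda}\sum_{J\subsetneq I}D_J^2.$$
Disjoint subtrees are independent. Induction using (5) and $(D_{I'}+D_{I''})^2\le2D_{I'}^2+2D_{I''}^2$ gives
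$$\mathbb E\exp(\beta D_I-\beta^2V_I)\le1\qquad(|\beta|\ge1).$$
Consequently $\Pr[|D_I|\ge z,\ V_I\le U_I]\le2e^{-z^2/(4U_I)}$ for $z\ge2U_I$. The variable
$$G_I=\mathbf 1\{V_I\le U_I\}\Big(\frac{D_I^2}{4U_I}-U_I\Big)_+$$
thus satisfies $\Pr[G_I>z]\le2e^{-z}$, and so $\mathbb Ee^{G_I/2}\le3$.

For a node $I$ and $i\ge0$, the $2^i$ descendants at depth $i$ are independent. Except with probability $e^{-8\Lambda}$, their values $G_J$ sum to at most $3\cdot2^i+16\Lambda$. Assume this for all pairs $(I,i)$, of which there are at most $2s^2$.

We show by induction that $V_I\le U_I$ everywhere. If this holds strictly below $I$, then
$$\sum_{J\subsetneq I}D_J^2\le\sum_{i=1}^{\log_2|I|}4U_I2^{-i}\big(U_I+3\cdot2^i+16\Lambda\big)\le116\Lambda U_I,$$
which gives $V_I\le U_I$. The case $i=0$ now yields
$$D_I^2\le4U_I(U_I+3+16\Lambda)\le900s\sigma^2\Lambda.$$
Hence $|D_I|\le\Delta/2\le30\Lambda$. For the special choice $s=1$, $\Delta=4\varepsilon$, this bound holds directly.

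It remains to bound the weights from below. At a leaf, $W_I^p(X_I)\ge e^{-359\Lambda}$ except with probability $Ke^{-359\Lambda}$.

Suppose this bound holds at both children of $I$, so that $\overline W2^m\ge1$. Generate $\Gamma_I(X_I)$ through $t$ and $j$. Except with probability $2e^{-8\Lambda}$, we have $t\ge-350\Lambda$ and the realized value of $j$ has probability at least $e^{-9\Lambda}$. Here we used $m+1\le e^\Lambda$. Then
$$W_I^p(X_I)\ge e^{-9\Lambda}\,\overline W2^j\ge e^{-9\Lambda}\min\{e^t,1\}\ge e^{-359\Lambda}.$$
The bound on $D_I$ gives $W_I^q(X_I)\ge e^{-389\Lambda}$. The exceptional probabilities sum to at most $e^{-3\Lambda}$. ∎

*Proof of Theorem 5.* Let $S_I^p=\sum_yW_I^p(y)$, and define $S_I^q$ similarly. Both have $\mathbb E_0$-mean $1$. Given the lower levels, the weights at $I$ are independent, and (5) bounds the variance of each by $\zeta\overline W$. Thus
$$\mathbb E_0(S_I^p)^2\le\mathbb E_0(S_{I'}^p)^2\,\mathbb E_0(S_{I''}^p)^2+\zeta,\qquad\text{so}\qquad\mathbb E_0(S^p)^2\le(1+\zeta)^s\le2.\tag{6}$$

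*Failure.* Under $\mathbf P$ the tables have density $S^p$. By Markov's inequality and Cauchy–Schwarz, the probability that either party aborts is at most $(8se^{-10\Lambda})^{1/2}\le e^{-3\Lambda}$.

If the encoder does not abort and $a_x>0$, each race is good with probability
$$\pi=e^{-\Delta}a_x/\|a\|\ge e^{-470\Lambda}.$$
Since $2^m\pi\ge e^{290\Lambda}$, a good race exists except with probability at most $e^{-3\Lambda}$.

If $x$ is typical, every typical $y$ contributes zero to $\Sigma$ in Lemma 1. Hence
$$\Sigma\le\frac1{\|a\|}\sum_{y\text{ atypical}}W^q(y).$$
Multiply by $W^p(x)=a_x$, sum over typical $x$, and take $\mathbb E_0$. The result is at most $\mathbf Q(\text{atypical})$. By Lemma 6, the group fails with probability at most $4e^{-3\Lambda}$. The sum over all groups is below $\eta$.

*Length.* The expected relative entropies of the masks telescope to $\mathbb E\ln(W^p(X)/p(X))$.

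Suppose the encoder does not abort and $a_x>0$. The number $N$ of good races is binomial with mean $2^m\pi$. The race index has relative entropy $\ln(2^m/N)$ if $N\ge1$, and zero otherwise. We use
$$\mathbb E\frac1{N+1}\le\frac1{2^m\pi},\qquad\ln\Big(1+\frac1N\Big)\le\frac2{N+1}\quad(N\ge1).$$
With Jensen's inequality, these bound its expectation by $\ln(1/\pi)+2/(2^m\pi)$. This is at most
$$\Delta+\ln\frac{S^p}{W^p(x)}+e^{-\Lambda}.$$
The same bound holds when the encoder aborts or $a_x=0$, since the relative entropy is then zero.

By (6), $\mathbb E_{\mathbf P}\ln S^p\le\ln\mathbb E_0(S^p)^2\le s\zeta\le e^{-\Lambda}$. The total for the group is therefore at most $H(p)+\Delta+2e^{-\Lambda}$. Summing over groups and adding the overhead of Lemma 5 over all levels gives
$$\mathbb E|\mathbf b|\le H(X)+\frac{2n\Delta}s+O(\Lambda^2n^{10/11}).$$
Substituting $s$ and $\Delta$ proves the theorem. ∎

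## 6 Future Work

The exact constant remains open for bounded mismatch when $\kappa>\varepsilon^2/2$, and for asynchronous decoders. Our stochastic model assumes independent errors, whereas real logit errors share the hidden states of a network. It would be useful to measure their correlations and determine the corresponding limit.

The exponent in Theorem 5 is very large. A nearly linear-time code with loss close to $\Psi$ would let practical batched compressors make use of these results.

## A Appendix

### A.1 Proof of (4)

Let $\mathcal L(y)=\ln(2\cosh y)-\chi y$ be the log loss of the prediction proportional to $e^{\chi y}$. Then $H(\chi\mid\theta)=\mathbb E\mathcal L(\theta)$. Since $\mathbb E\omega=-\tanh\mu$,
$$\mathbb E\mathcal L(Y)-\mathbb E\mathcal L(\theta)=\varepsilon\tanh\mu+\ln\cosh\varepsilon+\mathbb E\ln\big(1+\omega\tanh\varepsilon\,\tanh(\chi\theta)\big).$$
As $\tanh$ is odd and $1$-Lipschitz, $|\mathbb E\tanh(\chi\theta)|\le\gamma$ and $\mathbb E\tanh^2\theta\le\gamma+\gamma^2$. Using $\ln(1+z)\ge z-z^2$ for small $z$, the displayed difference is at least $g-O(\gamma g+\varepsilon^4)$.

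Given $\chi=c$, the density of $Y$ at $y$ is proportional to
$$e^{cy}\cosh(\varepsilon cy/\gamma-\varepsilon-\mu),$$
with a factor independent of $c$. The true posterior is therefore proportional to $e^{c(y+r)}$, where
$$r=\tfrac12\big[\ln\cosh(z-\varepsilon-\mu)-\ln\cosh(z+\varepsilon+\mu)\big],\qquad z=\varepsilon y/\gamma.$$
Differentiating in $z$ shows that $|r|\le|z|\min\{1,\varepsilon+\mu\}$. Since $\min\{1,\mu\}\le2\tanh\mu$, this is at most $2g|y|/\gamma$.

Because $(\ln\cosh)''\le1$, the relative entropy from the true posterior to the prediction proportional to $e^{cy}$ is at most $r^2/2$. Also $\mathbb EY^2\le\gamma+(\gamma+\varepsilon)^2=O(\gamma)$. Hence
$$\mathbb E\mathcal L(Y)-H(\chi\mid Y)=O(g^2/\gamma).$$
With $\gamma=\sqrt g$, the two estimates give (4). ∎

### A.2 Proof of Lemma 5

By the chain rule, we may convey one bit position at a time. It thus suffices to treat $m=1$. Pad with fair bits so that $N$ is a power of two, and assume that $N$ is large. Let $h$ be binary entropy, and call $\ln2-h(\pi)$ the *ideal cost* of a Bernoulli($\pi$) bit.

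*Recursion.* Pair the bits uniformly at random using the seed. Recursively convey the XOR of each pair. Then recursively convey the second bit of each pair, from its conditional law given that XOR. This produces the correct product law and preserves the expected total ideal cost. Stop at depth $k$, where $2^k$ is within a factor $2$ of $N^{10/11}$.

For one bit, put $z=2\sqrt{\pi(1-\pi)}$ and $w=1-z^2$. Let $\bar z,\bar w$ be their averages over a vector of $N'$ bits. Then $1\le\bar z+\bar w\le5/4$.

*Terminal vectors.* Send a flag selecting one of two methods.

- If $\bar w\ge1/2$, sample the bits and send them directly. Since $h(\pi)\le z$, the excess over the ideal cost is at most $N'\bar z$.
- Otherwise $\bar z\ge1/2$. Couple each bit maximally with a fresh shared fair bit, and send the number of disagreements and their positions. The expected length is at most $N'h(\sqrt{\bar w}/2)+O(\ln N)$.

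Using $h(x)\le x\ln N+1/N$, the excess in either case is
$$O\big((N'\sqrt{\bar z\bar w}+1)\ln N\big).\tag{7}$$

*Contraction.* We use a potential argument in the style of Guruswami and Xia [2015]. For a pair of bits, mark the XOR by $-$ and the conditional bit by $+$. Direct calculation gives
$$w^-=w_1w_2,\qquad z^-\le z_1+z_2-z_1z_2,\qquad\mathbb Ez^+=z_1z_2.$$
Jensen's inequality then gives $\mathbb Ew^+\le w_1+w_2-w_1w_2$.

Put $\iota=1/(N'-1)$, which is at most $1/100$ throughout the recursion. For a random pair, $\bar z^2-\iota\bar z\le\mathbb Ez_1z_2\le\bar z^2$, and likewise for $w$. By Cauchy–Schwarz, the expected average of $\sqrt{\bar z\bar w}$ over the two child vectors is at most its current value times
$$\tfrac12\Big(\sqrt{\bar w(2+\iota-\bar z)}+\sqrt{\bar z(2+\iota-\bar w)}\Big)\le\tfrac12\sqrt{(\bar z+\bar w)(4+2\iota-\bar z-\bar w)}\le2^{-1/10}.$$
The last inequality uses $\bar z+\bar w\le5/4$.

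Summing (7) over the terminal vectors bounds the expected excess by
$$O\big((N2^{-k/10}+2^k)\ln N\big)=O(N^{10/11}\ln N).$$
The decoder uses only the seed and the message. ∎
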